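# A Randomized Conic Trust-Region Method for Nonlinear Least Squares: Quadratic Convergence at Smooth Minimizers of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a correction step to the adaptive conic trust-region method of Yang and Sun. The step uses only gradients, linear algebra and some random vectors that are drawn once. For $C^2$ residuals and a bounded level set, global convergence is preserved. Suppose that an accumulation point $x^*$ has a neighborhood in which the objective is $C^\infty$ and satisfies $f(x)-f(x^*)\ge\mu\|x-x^*\|^{2q}$ for some $\mu>0$ and some integer $q\ge1$. Then, with probability one, the iterates converge to $x^*$ with any prescribed integer Q-order $\nu\ge2$. The Hessian at $x^*$ may have any nullity $\kappa$. Convexity, the Dennis–Moré condition and knowledge of $q$ are not needed. In exact arithmetic, every sufficiently late iteration uses at most $n+(\kappa+1)(q^2+q+\nu)^{4q}$ gradients and, for fixed $q$ and $\nu$, $O(n^3)$ further operations.

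**Key words:** nonlinear least squares, trust-region method, conic model, singular Hessian, deflation, quadratic convergence

## 0 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)=\frac12\sum_{j=1}^m r_j(x)^2. \tag{1}$$

Let $r=(r_1,\dots,r_m)^T$ have Jacobian $J$, and put $g=\nabla f=J^Tr$ and $H=\nabla^2f$. We write $f_k=f(x_k)$ and $g_k=g(x_k)$, and $\|\cdot\|$ is the Euclidean norm. Only first derivatives of the residuals are assumed to be available.

Yang and Sun [1] solve (1) with the conic model

$$\phi_k(d)=f_k+\frac{g_k^Td}{1+h_k^Td}+\frac12\frac{d^TB_kd}{(1+h_k^Td)^2} \tag{2}$$

and an adaptive radius. For bounded $B_k$ and $h_k$ they show that $g_k\to0$. Their Theorem 2.6 gives superlinear convergence if, in addition, $x_k\to x^*$, the matrix $H(x^*)$ and eventually all $B_k$ are positive definite, and the Dennis–Moré condition [2] holds. A singular $H(x^*)$ is excluded, although it occurs in their own test set. At such a point even Newton's method may be only linearly convergent, as $f(x)=x^4$ shows.

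One known way to weaken nonsingularity is an error bound; see [3] for zero-residual problems. Lee and Wright [4] obtain superlinear convergence when the distance to the solution set is $O(\|g\|^a)$ with $a>1/2$. This never holds at a smooth isolated stationary point with singular Hessian, since $\|g\|$ is of second order along a null vector. Under fourth-order growth, the gradient method of Davis, Drusvyatskiy and Jiang [5] reaches accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ gradients.

Tensor methods are superlinear under uniform convexity of order $2q$ [6, 7], and the method of Gebken and Ulbrich [8] is R-superlinear under growth of order $2q$. These methods use Taylor models of degree at least $2q$. Such a model has on the order of $n^{2q}$ coefficients, so forming it from gradients takes at least on the order of $n^{2q-1}$ evaluations. It must then be minimized.

Closest to our approach is deflation for singular equations [9–12], which restores quadratic convergence by differentiating the equations. In particular, Lecerf [10] alternates differentiation with elimination of variables, and we borrow this scheme. His cost bound is polynomial in the multiplicity of the root. For the equation $g=0$, that multiplicity is $3^n$ when $f=\sum x_i^4$, and it is infinite when $f=\|x\|^4$ and $n\ge2$. For polynomial systems of corank one, a recent superlinear method using only Jacobians is given in [13].

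We show that, at a smooth minimizer with growth of order $2q$, at most $q$ rounds of differentiation and elimination suffice, whatever the dimension and the multiplicity. Each round needs only one random direction, because of a classical identity of Gordan and Noether [14]. We also show that each reduced gradient can be computed from a number of values of $g$ that does not depend on $n$. For fixed $q$, this gives Q-quadratic convergence, with probability one, at an eventual cost of $O(n)$ gradients and $O(n^3)$ operations per iteration. This is the order of cost of a finite-difference Newton step at a nonsingular minimizer. To our knowledge, no such bound was known for this class of minimizers.

Section 1 describes the algorithm, and Section 2 proves its global and local convergence. Section 3 gives two examples, and Section 4 concludes.

## 1 The Algorithm

For an index set $I$, let $x_I$ be the corresponding subvector of $x$. Empty vectors are allowed and have norm zero. Put $v_0=0$, and let $v_1,v_2,\dots\in\mathbb R^n$ be independent standard normal vectors. Each is drawn when first needed and is then kept fixed.

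We first describe an *exact reduction* at a minimizer $x^*$, which Lemma 2.7 will justify. Start with $I_0=\{1,\dots,n\}$ and $F_0=f$. Suppose $F_s$ is defined near $y_s^*=x^*_{I_s}$. With $v=(v_s)_{I_s}$ and $\partial_v$ the derivative in the direction $v$, set

$$\Phi_s(y)=\partial_v^{2s}\nabla F_s(y),\qquad A_s=\Phi_s'(y_s^*). \tag{3}$$

The matrix $\Phi_s'(y)$ is the Hessian of $\partial_v^{2s}F_s$, so it is symmetric.

Let $U=U_s\subseteq I_s$ index those columns of $A_s$ that are not in the span of the preceding columns. Put $V=I_{s+1}=I_s\setminus U_s$, and split $y=(u,z)$ accordingly. Solve $\Phi_s(u,z)_U=0$ for $u=u(z)$ near $y_s^*$, and define

$$\Psi_s(z)=(u(z),z),\qquad F_{s+1}=F_s\circ\Psi_s. \tag{4}$$

Implicit differentiation and symmetry give

$$\nabla F_{s+1}(z)=\gamma_V-A_{VU}A_{UU}^{-1}\gamma_U,\qquad \gamma=\nabla F_s(\Psi_s(z)),\quad A=\Phi_s'(\Psi_s(z)). \tag{5}$$

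Stage $s=0$ is the Lyapunov–Schmidt reduction, whose manifold is the Morse ravine of [5]. When no variable is left, back substitution through the maps $\Psi_s$ yields $x^*$.

We imitate this reduction at a point $x$ with $\delta=\|g(x)\|\in(0,1)$, using recursively defined routines. Each has an integer argument $K\ge1$, which requests an error $O(\delta^K)$. The routine $G_s(y,K)$ approximates $\nabla F_s(y)$, starting from $G_0(y,K)=g(y)$.

Given $G_s$, put $N=K+2s+1$ and let $\ell_0,\dots,\ell_{N-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,N-1$. We approximate $\Phi_s(y)$ and $\Phi_s'(y)b$ by

$$\tilde\Phi_s(y,K)=\delta^{-2s}\sum_{i=0}^{N-1}\ell_i^{(2s)}(0)\,G_s(y+i\delta v,N), \tag{6}$$

$$\tilde A_s(y,b,K)=\delta^{-2s-1}\sum_{i,j=0}^{N-1}\ell_i^{(2s)}(0)\,\ell_j'(0)\,G_s(y+i\delta v+j\delta b,N). \tag{7}$$

Terms with zero weight are skipped. Once the sets $U,V$ and an approximation $M_s$ of $(A_s)_{UU}$ are available, we define two more routines. They evaluate (4) and (5) by chord iterations.

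**Routine $\tilde\Psi_s(z,K)$.** Start from $u=x_U$. Compute $t=\tilde\Phi_s((u,z),K+1)$. If $\|t_U\|\le\delta^K$, return $(u,z)$. Otherwise replace $u$ by $u-M_s^{-1}t_U$ and repeat.

**Routine $G_{s+1}(z,K)$.** Compute $y=\tilde\Psi_s(z,K)$ and $\gamma=G_s(y,K)$ once, and start from $\lambda=0\in\mathbb R^U$. Compute $t=\gamma+\tilde A_s(y,(\lambda,0),K+1)$. If $\|t_U\|\le\delta^K$, return $t_V$. Otherwise replace $\lambda$ by $\lambda-M_s^{-1}t_U$ and repeat.

Fix an integer $\nu\ge2$, the desired order of convergence.

**Procedure 1.1** (correction at $x$)

*Step 0.* Set $\delta=\|g(x)\|$, $\theta=\exp(-\sqrt{\ln(1/\delta)})$, $s=0$ and $I_0=\{1,\dots,n\}$.

*Step 1.* Form the matrix with columns $\tilde A_s(x_{I_s},e_i,1)$, $i\in I_s$, where $e_i$ are the coordinate vectors. Scan the columns in order, keeping a column if its distance from the span of those already kept exceeds $\theta$. Let $U_s$ index the kept columns, let $M_s$ be the principal submatrix on $U_s$, and put $I_{s+1}=I_s\setminus U_s$.

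*Step 2.* If $I_{s+1}\ne\emptyset$, increase $s$ by one and go to Step 1.

*Step 3.* Start with the empty vector $y$. For $j=s,s-1,\dots,0$, replace $y$ by $\tilde\Psi_j(y,\nu)$. Return $y$.

The procedure is abandoned if some $M_s$ is singular or if it would exceed $n+1/\delta$ gradient evaluations. It therefore always ends. For $s=0$ the columns in Step 1 are $(g(x+\delta e_i)-g(x))/\delta$, which cost $n$ new gradients.

If no correction is accepted, we take a conic step as in [1]. The substitution $w=d/(1+h_k^Td)$ makes (2) quadratic, with predicted reduction $\mathrm{pred}=-g_k^Tw-\frac12w^TB_kw$. For $\|B_k\|\le\Lambda$ we require

$$\|w\|\le\Delta,\qquad \mathrm{pred}\ge\beta\|g_k\|\min\{\Delta,\|g_k\|/\Lambda\}. \tag{8}$$

The Cauchy point satisfies this for $\beta\le1/2$.

**Algorithm 1.2**

*Step 0.* Choose $x_0$, $\varepsilon\ge0$, $\Lambda\ge1$, $\beta\in(0,1/2]$ and $c,\alpha,\eta,\tau\in(0,1)$. Set $k=0$.

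*Step 1.* Stop if $\|g_k\|\le\varepsilon$.

*Step 2.* If $\|g_k\|>\tau$, go to Step 3. Otherwise set $\tau=\|g_k\|^{3/2}$ and call Procedure 1.1 at $x_k$. If it returns a point $y$ with

$$f(y)\le f_k,\qquad \|g(y)\|\le\|g_k\|^{3/2},\qquad \|y-x_k\|\le\theta, \tag{9}$$

set $x_{k+1}=y$, increase $k$ and go to Step 1.

*Step 3.* Choose $h_k$ and symmetric $B_k,\hat B_k$ with $\|h_k\|\le\Lambda$, $\|B_k\|\le\Lambda$ and all eigenvalues of $\hat B_k$ in $[1/\Lambda,\Lambda]$. Set $p=0$.

*Step 4.* Put $\Delta=c^p\min\{\|g_k\|\,\|\hat B_k^{-1}\|,\ \alpha/\|h_k\|\}$, where $\alpha/0=\infty$. Find $w$ satisfying (8), and put $d=w/(1-h_k^Tw)$.

*Step 5.* If $f_k-f(x_k+d)\ge\eta\,\mathrm{pred}$, set $x_{k+1}=x_k+d$, increase $k$ and go to Step 1. Otherwise increase $p$ by one and go to Step 4.

**Remark 1.3** In Step 3 one may use the horizon vector and structured secant matrix of [1], scaled down when necessary. The matrix $\hat B_k$ may be obtained by clipping the eigenvalues of $B_k$. The analysis applies to every admissible choice.

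## 2 Convergence Properties

We treat global convergence first and then the local rate.

**Assumption 2.1** Each $r_j$ belongs to $C^2(\mathbb R^n)$, and $\{x:f(x)\le f(x_0)\}$ is bounded.

**Lemma 2.2** Under Assumption 2.1, the number of passes through Steps 4 and 5 per iteration is uniformly bounded. There is $c_1>0$ such that each accepted conic step satisfies

$$f_k-f_{k+1}\ge c_1\|g_k\|^2,\qquad \|x_{k+1}-x_k\|\le\frac{\Lambda\|g_k\|}{1-\alpha}. \tag{10}$$

**Proof** The iterates remain in the level set, where $\|g\|\le\Gamma$ for some $\Gamma>0$. Since $|h_k^Tw|\le\alpha$,

$$\|d\|\le\frac{\Delta}{1-\alpha},\qquad \|d-w\|\le\frac{\Lambda\Delta^2}{1-\alpha},\qquad \Delta\le\Lambda\|g_k\|.$$

All trial segments therefore lie in a fixed ball. Taylor's theorem gives $|f_k-f(x_k+d)-\mathrm{pred}|\le C_1\Delta^2$, with $C_1$ independent of $k$ and $p$.

By (8), $\mathrm{pred}\ge\beta\|g_k\|\Delta/\Lambda^2$. Thus a step is accepted whenever $\Delta/\|g_k\|\le(1-\eta)\beta/(C_1\Lambda^2)$. For $p=0$, the ratio $\Delta/\|g_k\|$ lies between $\min\{1,\alpha/\Gamma\}/\Lambda$ and $\Lambda$. Hence $p$ is bounded, and the accepted ratio is bounded away from zero. This proves (10). ∎

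**Theorem 2.3** Let Assumption 2.1 hold. For $\varepsilon=0$, Algorithm 1.2 either stops at a stationary point or generates a sequence with $g_k\to0$ and $x_{k+1}-x_k\to0$. For $\varepsilon>0$, it stops after $O(\varepsilon^{-2})$ evaluations of $f$ and $g$ as $\varepsilon\to0$.

**Proof** Fix $\varepsilon'>0$. By (10), at most $f_0/(c_1\varepsilon'^2)$ conic steps have $\|g_k\|>\varepsilon'$, and each uses a bounded number of evaluations.

The gradient norms at successive calls of Procedure 1.1 satisfy $\delta_{i+1}\le\delta_i^{3/2}$ and $\delta_0<1$. So only $O(\log\log(1/\varepsilon'))$ calls have $\|g_k\|>\varepsilon'$. Each costs at most $n+1/\varepsilon'+2$ evaluations, including the test (9).

This proves the evaluation bound and $g_k\to0$. The steps tend to zero by (9) and (10), since $\theta\to0$ as $\delta\to0$. ∎

**Definition 2.4** Let $q\ge1$ be an integer. A point $x^*$ is a *smooth minimizer of order at most $2q$* if, on some neighborhood of $x^*$, the function $f$ is $C^\infty$ and

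$$f(x)-f(x^*)\ge\mu\|x-x^*\|^{2q}\qquad\text{for some }\mu>0. \tag{11}$$

For such a point we write

$$f^*=f(x^*),\qquad \kappa=\dim\ker H(x^*),\qquad E=n+(\kappa+1)(q^2+q+\nu)^{4q}.$$

The case $q=1$ is that of a positive definite Hessian.

**Lemma 2.5** Near a smooth minimizer $x^*$ of order at most $2q$, we have $\|x-x^*\|\le\|g(x)\|^{1/(2q)}$. In particular, $x^*$ is an isolated stationary point.

**Proof** We use the Bochnak–Łojasiewicz inequality [15]: if $T$ is real analytic near $0$ and $T(0)=0$, then $\|\xi\|\,\|\nabla T(\xi)\|\ge\frac12|T(\xi)|$ near $0$.

Let $T$ be the Taylor polynomial of degree $2q$ of $f(x^*+\xi)-f^*$. By (11), $T(\xi)\ge\frac\mu2\|\xi\|^{2q}$ near $0$. Consequently, for small $\xi$,

$$\|g(x^*+\xi)\|\ge\frac\mu4\|\xi\|^{2q-1}-O(\|\xi\|^{2q})\ge\|\xi\|^{2q}.\qquad ∎$$

The next lemma is a form of the Gordan–Noether identity [14]. We include a proof.

**Lemma 2.6** Let $P$ be a homogeneous polynomial of degree $l\ge2$, possibly zero. Suppose the rank of $\nabla^2P$ attains its maximum at $v$. Then $P$ vanishes on $\ker\nabla^2P(v)$.

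**Proof** Let $a\in\ker\nabla^2P(v)$. The rank is constant near $v$, so $\nabla P$ maps a small neighborhood of $v$ onto a submanifold. Its tangent space at $\nabla P(v)$ is the range of $\nabla^2P(v)$, which is orthogonal to $a$. Hence there is a smooth function $\chi$ that vanishes locally on this submanifold and has $\nabla\chi(\nabla P(v))=a$.

Put $X(y)=\nabla\chi(\nabla P(y))$. Differentiating $\chi(\nabla P(y))=0$ gives $\nabla^2P(y)X(y)=0$. Thus $\nabla P$ is constant along the integral curve of $X$ through $v$. Then $X$ is also constant along this curve, so the curve is $v+ta$.

We conclude that $\nabla P(v+ta)=\nabla P(v)$ for small $t$. The coefficient of $t^{l-1}$ gives $\nabla P(a)=0$, and therefore $lP(a)=a^T\nabla P(a)=0$. ∎

**Lemma 2.7** Let $x^*$ be a smooth minimizer of order at most $2q$. For almost every choice of $v_1,\dots,v_{q-1}$, the exact reduction is well defined and leaves no variable after at most $q$ stages. At each stage $(A_s)_{UU}$ is nonsingular, $F_s$ and $\Psi_s$ are $C^\infty$, and $\Psi_s(y_{s+1}^*)=y_s^*$. Moreover, $|I_1|=\kappa$.

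**Proof** We show by induction that $F_s$ is smooth and that, for small $\xi\in\mathbb R^{I_s}$,

$$\mu\|\xi\|^{2q}\le F_s(y_s^*+\xi)-f^*=O(\|\xi\|^{2s+2}). \tag{12}$$

This holds for $s=0$. Assume it for some $s<q$ with $I_s\ne\emptyset$. Let $P_s$ be the homogeneous Taylor term of degree $2s+2$ of $F_s$ at $y_s^*$. By (3) and (12),

$$\Phi_s(y_s^*)=0,\qquad A_s=(2s)!\,\nabla^2P_s(v).$$

For $s=0$ the Hessian of $P_s$ is constant, so its rank is maximal at $v$. For $s\ge1$, the rank is maximal outside a proper algebraic set. The set $I_s$ and the coefficients of $P_s$ depend only on $v_1,\dots,v_{s-1}$, and this dependence is piecewise rational, hence measurable. By Fubini's theorem, the rank is almost surely maximal at $v$. Lemma 2.6 then gives

$$P_s=0\quad\text{on }\ker A_s. \tag{13}$$

The columns indexed by $U$ form a basis of the column space of $A_s$. By symmetry, the rows indexed by $U$ span its row space. Thus $(A_s\xi)_U=0$ implies $A_s\xi=0$. Applying this to $\xi=(u,0)$ and using the independence of these columns shows that $(A_s)_{UU}$ is nonsingular.

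The implicit function theorem now defines a smooth $\Psi_s$ with $\Psi_s(y_{s+1}^*)=y_s^*$. Its derivative $Z$ at $y_{s+1}^*$ satisfies $(A_sZ\xi)_U=0$ for all $\xi$, so its range lies in $\ker A_s$. By (13),

$$F_{s+1}(y_{s+1}^*+\xi)-f^*=P_s(Z\xi)+O(\|\xi\|^{2s+3})=O(\|\xi\|^{2s+3}).$$

The map $\Psi_s$ preserves the coordinates in $I_{s+1}$, so $\|\Psi_s(y_{s+1}^*+\xi)-y_s^*\|\ge\|\xi\|$. The lower bound in (12) therefore passes to $F_{s+1}$. Its Taylor term of degree $2s+3$ is then both nonnegative and odd, and so vanishes. This proves (12) for $s+1$.

For $s=q$, the two bounds in (12) are incompatible unless $I_q=\emptyset$. Finally, $A_0=H(x^*)$ gives $|I_1|=\kappa$. ∎

**Lemma 2.8** Let $x^*$ be a smooth minimizer of order at most $2q$, and suppose the conclusions of Lemma 2.7 hold. For all $x\ne x^*$ sufficiently close to $x^*$, Procedure 1.1 returns a point

$$y=x^*+O(\|g(x)\|^\nu). \tag{14}$$

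It uses at most $E-1$ new gradients and at most $C(q,\nu)n^3$ further arithmetic operations.

**Proof** Put $\rho=\delta^{1/(2q)}$. By Lemma 2.5 and the definition of $\theta$, as $x\to x^*$,

$$\|x-x^*\|\le\rho,\qquad \delta\le\rho=o(\theta),\qquad \theta\to0. \tag{15}$$

We first disregard the limit on evaluations. We prove by induction on $s$ that the computed set $I_s$ equals the exact one and that, for each fixed $K$,

$$G_s(y,K)=\nabla F_s(y)+O(\delta^K)\qquad\text{whenever }y-y_s^*=O(\rho). \tag{16}$$

This means that, for each $R$, the estimate holds uniformly on $\|y-y_s^*\|\le R\rho$ once $x$ is close enough to $x^*$. The constant and the required closeness may depend on $R$ and $K$. Only finitely many such pairs are needed in the end. The claim is trivial for $s=0$. Assume it for $s$, with $I_s\ne\emptyset$.

*Differences.* Let $y-y_s^*=O(\rho)$ and $b=O(1)$. The nodes in (6) and (7) lie within $O(\delta)$ of $y$. At these nodes, $G_s(\cdot,N)$ differs by $O(\delta^N)$ from the Taylor polynomial of degree $N-1$ of $\nabla F_s$ at $y$. Both formulas differentiate that polynomial exactly, and $N-1\ge2s+1$. Since $N-2s-1=K$,

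$$\tilde\Phi_s(y,K)=\Phi_s(y)+O(\delta^K),\qquad \tilde A_s(y,b,K)=\Phi_s'(y)b+O(\delta^K). \tag{17}$$

*Choice of columns.* By (17), the matrix formed in Step 1 is $A_s+O(\rho)$. Suppose the scan has so far kept the same indices as the exact reduction. The corresponding columns of $A_s$ are independent. Hence the computed distance of the next column from the span of those kept differs by $O(\rho)$ from the exact distance.

The exact distance is either zero or a fixed positive number. By (15), the scan makes the correct decision. Thus $U_s$ and $I_{s+1}$ are exact, and $M_s=(A_s)_{UU}+O(\rho)$ has a bounded inverse.

*The two loops.* Let $z-y_{s+1}^*=O(\rho)$. In $\tilde\Psi_s(z,K)$, put $e=u-u(z)$. Initially $e=O(\rho)$. As long as this remains true, (17) and integration of $\Phi_s'$ along a segment give

$$t_U=(M_s+O(\rho))e+O(\delta^{K+1}). \tag{18}$$

An update therefore replaces $e$ by a vector of norm $O(\rho\|e\|+\delta^{K+1})$. After $i\le2qK$ updates, $e=O(\rho^{i+1}+\delta^{K+1})$. For $i=2qK$ this gives $t_U=O(\rho\delta^K)$. The loop thus stops within $2qK+1$ passes. Whenever it stops, (18) gives $e=O(\delta^K)$. Hence

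$$\tilde\Psi_s(z,K)=\Psi_s(z)+O(\delta^K). \tag{19}$$

In $G_{s+1}(z,K)$, let $y$ and $\gamma$ be the computed values, and put

$$A=\Phi_s'(y),\qquad e=\lambda+A_{UU}^{-1}\gamma_U.$$

Since $\nabla F_s(y_s^*)=0$, we have $\gamma=O(\rho)$, so initially $e=O(\rho)$. By (17), relation (18) holds again. This loop also stops within $2qK+1$ passes, with $e=O(\delta^K)$. It returns

$$t_V=\gamma_V-A_{VU}A_{UU}^{-1}\gamma_U+O(\delta^K).$$

By (16) and (19), these $\gamma$ and $A$ differ by $O(\delta^K)$ from those in (5). This proves (16) for $s+1$.

*The output.* By Lemma 2.7, Step 3 is reached after at most $q$ stages. Each $\Psi_j$ is locally Lipschitz and maps $y_{j+1}^*$ to $y_j^*$. Repeated use of (19) with $K=\nu$ gives (14).

*The cost.* The routines $\tilde\Psi_s(\cdot,K)$ and $G_{s+1}(\cdot,K)$ call $G_s$ with accuracy argument at most $K+2s+2$. Step 1 calls it with argument $2s+2$. So all accuracy arguments and all values of $N$ are at most

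$$Q=\nu+\sum_{s=0}^{q-1}(2s+2)=q^2+q+\nu\ge4.$$

Since $2q\le Q-2$, each loop has at most $2qQ+1\le(Q-1)^2$ passes. Therefore $\tilde\Psi_s$ calls $G_s$ at most $Q^3$ times, and $G_{s+1}$ calls it at most

$$(Q-1)^2(Q+Q^2)+1\le Q^4$$

times. One call of $G_s$ thus costs at most $Q^{4s}$ gradients.

Step 1 costs $n$ gradients for $s=0$. For $s\ge1$ it makes at most $\kappa Q^2$ calls of $G_s$, because $|I_s|\le\kappa$. Including Step 3, the total is at most

$$n+(\kappa+1)Q^3\sum_{s=0}^{q-1}Q^{4s}\le n+2(\kappa+1)Q^{4q-1}\le E-1.$$

For small $\delta$ this is below $n+1/\delta$, so the procedure is not abandoned.

Orthogonalizing the columns and factoring $M_s$ take $O(n^3)$ operations per stage. Apart from the first matrix, the number of routine calls and loop passes is $O(\kappa+1)$, and each takes $O(n^2)$ operations of its own. The constants in these counts depend only on $q$ and $\nu$. ∎

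We can now prove the main result.

**Theorem 2.9** Let Assumption 2.1 hold and let $\varepsilon=0$. With probability one, the following statement is true. If Algorithm 1.2 generates an infinite sequence with an accumulation point $x^*$ that is a smooth minimizer of order at most $2q$, then:

(i) $x_k\to x^*$, and there is a constant $C$ such that, for all large $k$,

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^\nu,\qquad \|g_{k+1}\|\le C\|g_k\|^\nu; \tag{20}$$

(ii) every sufficiently late iteration uses one value of $f$, at most

$$E=n+(\kappa+1)(q^2+q+\nu)^{4q}$$

gradients, and $O(n^3)$ further arithmetic operations, with a constant depending only on $q$ and $\nu$.

**Proof** By Lemma 2.5, smooth minimizers of finite order are isolated stationary points, so there are at most countably many. With probability one, Lemma 2.7 holds at all of them simultaneously. We fix such a choice of the vectors $v_s$. It then does not matter that $x^*$ may depend on this choice.

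Take any $R>0$ such that $x^*$ is the only stationary point within distance $2R$. Suppose $\|x_k-x^*\|>R$ infinitely often. Since $x^*$ is an accumulation point and the steps tend to zero, infinitely many iterates satisfy $R\le\|x_k-x^*\|\le2R$. This contradicts $g_k\to0$. Hence $x_k\to x^*$.

The threshold $\tau$ is positive and changes only when Procedure 1.1 is called. Since $g_k\to0$, there are infinitely many calls. Consider a sufficiently late one, and put $\delta=\|g_k\|$. By Lemmas 2.5 and 2.8, its output satisfies

$$\|g(y)\|=O(\delta^\nu),\qquad f(y)-f^*=O(\delta^{2\nu}),\qquad \|y-x_k\|=O(\delta^{1/(2q)})=o(\theta).$$

Let $L>0$ be a Lipschitz constant of $g$ near $x^*$. Local minimality gives

$$f^*\le f(x_k-g_k/L)\le f_k-\frac{\delta^2}{2L}.$$

Since $\nu\ge2$, all three tests in (9) are passed. Moreover, $\|g_{k+1}\|\le\tau$, so the next iteration calls the procedure again. By induction, all later iterations are accepted corrections.

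Now (20) follows from (14) and $\|g(x)\|\le L\|x-x^*\|$. Statement (ii) follows from Lemma 2.8 after adding the evaluations in (9). ∎

**Corollary 2.10** Let Assumption 2.1 hold, let the residuals be real analytic, and let $\varepsilon=0$. With probability one, if the sequence is infinite and has a strict local minimizer $x^*$ as an accumulation point, then the conclusions of Theorem 2.9 hold for some $q$. As $\varepsilon'\to0$, the run reaches $\|g_k\|\le\varepsilon'$ within $E\log_\nu\ln(1/\varepsilon')+O(1)$ gradient evaluations.

**Proof** By the Łojasiewicz inequality [16], the absolute value of a real analytic function with an isolated zero is locally bounded below by a positive multiple of a power of the distance to that zero. Applied to $f-f^*$, this gives (11) for some $q$. The count follows from (20) and (ii). ∎

In the nonsingular setting of [1], the rate needs no extra smoothness.

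**Proposition 2.11** Let Assumption 2.1 hold and let $\varepsilon=0$. If the sequence is infinite and has an accumulation point $x^*$ with $H(x^*)$ positive definite, then conclusion (i) of Theorem 2.9 holds. Iteration $k$ uses $n+o(\ln(1/\|g_k\|))$ gradients.

**Proof** By Theorem 2.3, $x^*$ is stationary. It is therefore a local minimizer near which $\|g(x)\|$ and $\|x-x^*\|$ are comparable.

As $x\to x^*$, the first matrix of Procedure 1.1 tends to $H(x^*)$, so all its columns are kept. Since $\tilde\Phi_0=g$, Step 3 is the iteration $y\leftarrow y-M_0^{-1}g(y)$. Its contraction factor about $x^*$ tends to zero by continuity of $H$. It therefore stops after $o(\ln(1/\delta))$ passes, within the evaluation limit, and returns $y=x^*+O(\delta^\nu)$. The convergence and acceptance arguments in the proof of Theorem 2.9 now apply with $q=1$. ∎

## 3 Examples

The following examples are worked by hand; no numerical experiments are reported. In both, the level sets are bounded and the origin is the only stationary point. Hence, from any starting point, Algorithm 1.2 with $\varepsilon=0$ almost surely stops at the origin or converges to it with Q-order at least $\nu$.

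**Example 3.1** Powell's singular function is test problem 3 of [1]. Its residuals are

$$x_1+10x_2,\qquad \sqrt5\,(x_3-x_4),\qquad (x_2-2x_3)^2,\qquad \sqrt{10}\,(x_1-x_4)^2.$$

The four linear forms that appear here are independent. Thus (11) holds with $q=2$, and $\kappa=2$. Theorem 2.6 of [1] does not apply. Where $J$ is nonsingular, a Gauss–Newton step only halves the last two forms. The exact reduction removes two variables at stage $0$ and the other two at stage $1$.

**Example 3.2** Let $x=(u,z)\in\mathbb R\times\mathbb R^{n-1}$ with $n\ge3$, and let

$$f(u,z)=\tfrac12\big(u-\|z\|^2\big)^2+\tfrac12\|z\|^8.$$

Here $q=4$ and $\kappa=n-1$. The function is not convex on any neighborhood of the origin, since $\nabla^2_{zz}f(u,0)=-2uI$. The origin is also not an isolated complex zero of $g$, because $g(0,z)=0$ whenever $z^Tz=0$.

Stage $0$ gives $u(z)=\|z\|^2$ and $F_1(z)=\frac12\|z\|^8$. Stages $1$ and $2$ remove nothing. At stage $3$ the matrix $A_3=6!\,\nabla^2F_1(v)$ is positive definite for $v\ne0$, so all remaining variables are removed together. Every sufficiently late iteration costs $O(n)$ gradients, whereas a general Taylor model of degree eight has on the order of $n^8$ coefficients.

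## 4 Conclusions

With the correction step, the adaptive conic trust-region method almost surely attains any prescribed integer Q-order $\nu\ge2$ whenever it accumulates at a smooth minimizer of finite order. The hypotheses of [1] on positive definiteness and on the Dennis–Moré limit are removed. For fixed $q$ and $\nu$, the eventual number of gradients per iteration is linear in $n$. The correction uses (1) only through $g=J^Tr$, so the size of the residual plays no role.

The result is asymptotic and assumes exact arithmetic. The factor $(q^2+q+\nu)^{4q}$ is large, and the start of the fast phase depends on the problem and on the random vectors. Nonisolated minimizers and minimizers without growth of finite order are not covered.

## References

[1] Yang Y, Sun W. Adaptive conic trust-region method for nonlinear least squares problems. Journal of Nanjing Normal University (Natural Science Edition), 2007(1): 13–21.

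[2] Dennis J E, Moré J J. A characterization of superlinear convergence and its application to quasi-Newton methods. Math Comp, 1974, 28: 549–560.

[3] Bellavia S, Morini B. Strong local convergence properties of adaptive regularized methods for nonlinear least squares. IMA J Numer Anal, 2015, 35: 947–968.

[4] Lee C P, Wright S J. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, 2026.

[5] Davis D, Drusvyatskiy D, Jiang L. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.

[6] Doikov N, Nesterov Y. Local convergence of tensor methods. Math Program, 2022, 193: 315–336.

[7] Welzel K, Liu Y, Hauser R A, Cartis C. Local convergence of adaptively regularized tensor methods. arXiv:2510.25643, 2025.

[8] Gebken B, Ulbrich M. Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236, 2026.

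[9] Ojika T, Watanabe S, Mitsui T. Deflation algorithm for the multiple roots of a system of nonlinear equations. J Math Anal Appl, 1983, 96: 463–479.

[10] Lecerf G. Quadratic Newton iteration for systems with multiplicity. Found Comput Math, 2002, 2: 247–293.

[11] Leykin A, Verschelde J, Zhao A. Newton's method with deflation for isolated singularities of polynomial systems. Theoret Comput Sci, 2006, 359: 111–122.

[12] Hauenstein J D, Wampler C W. Isosingular sets and deflation. Found Comput Math, 2013, 13: 371–403.

[13] Karapetyants M, Kolmogorov V, Zapata J. A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329, 2026.

[14] Gordan P, Noether M. Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. Math Ann, 1876, 10: 547–568.

[15] Bochnak J, Łojasiewicz S. A converse of the Kuiper–Kuo theorem. In: Proceedings of Liverpool Singularities Symposium I, Lecture Notes in Math 192. Springer, 1971: 254–261.

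[16] Bierstone E, Milman P D. Semianalytic and subanalytic sets. Publ Math IHÉS, 1988, 67: 5–42.
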